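\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Erw}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inter}{int}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{example}[lem]{Example}
\newtheorem{defi}[lem]{Definition}

\title{A Universal Robustness Bound for Exactly Recovered Signals}
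\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a convex program recovers a signal from noiseless measurements, it often
tolerates some noise as well, because the kernel of the measurement matrix forms
a positive angle with the descent cone. This argument leaves the size of the
robustness constant open. We ask how large the constant is for a Gaussian matrix
\emph{conditioned on exact recovery}, an event which may be arbitrarily unlikely.

We prove a bound which is essentially independent of the norm and of the signal.
For $2\le m\le d/2$ measurements in $\R^d$, and for every norm within a factor
$\sqrt d$ of the Euclidean one, the conditional probability that small
adversarial noise is amplified by more than $\tau$ is at most $Cm/\tau^2$. The
bound is attained, up to the absolute constant, by $\ell_1$-minimization. It
cannot be derived from the angle to the descent cone, whose reciprocal always
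has infinite conditional mean. We use instead the angle at which the row space
crosses the boundary of the subdifferential, and we estimate it by a reduction
to three dimensions.
\end{abstract}

\section{Introduction}

A signal $x_0\in\R^d$ is observed through $m<d$ linear measurements $b=Ax_0$.
In compressed sensing, one picks a norm $f$ which reflects the structure of the
signal and solves
\begin{align}
  \min f(x) \text{ subject to } Ax=b. \tag{$\calP_f$}
\end{align}
We call $x_0$ \emph{exactly recovered} if it is the only solution. This happens
if and only if $\ker A$ meets the descent cone
$\calD=\set{h : f(x_0+sh)\le f(x_0)\text{ for some }s>0}$ only in the origin
\cite{CRPW}. For Gaussian $A$, the probability of exact recovery rises from
almost zero to almost one as $m$ passes the statistical dimension of $\calD$
\cite{ALMT}.

\subsection*{The Problem of Controlling the Constants}

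For noisy data $b=Ax_0+n$ with $\norm{n}\le\epsilon$, the program is replaced by
\begin{align}
  \min f(x) \text{ subject to } \norm{Ax-b}\le\epsilon. \tag{$\calP_f^\epsilon$}
\end{align}
Let $\theta$ be the infimum of the angles between non-zero vectors of $\ker A$
and of $\calD$. The \emph{angular separation condition} ($ASC$) of Flinth
\cite{Flinth} requires $\theta>0$. Under this condition, every solution $x^*$ of
$(\calP_f^\epsilon)$ obeys
\begin{align}\label{eq:asc}
  \norm{x^*-x_0}\le \frac{2\epsilon}{\sigma_{\min}(A)\sin\theta}.
\end{align}
Flinth shows that exact recovery forces $\theta>0$ whenever $\calD$ is closed,
and he points out that this gives no estimate of $\theta$. He also observes that
$\ell_2$-minimization is robust although $\theta=0$. These remarks suggest a
question.
\begin{quote}
\emph{If all we know is that a random matrix has recovered $x_0$ exactly, how
robust is the recovery?}
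\end{quote}
We measure robustness by the worst-case amplification of small noise,
\begin{align*}
  \kappa=\limsup_{\epsilon\downarrow0}\ \frac1\epsilon\,
  \sup\big\{\norm{x^*-x_0} : \norm{n}\le\epsilon,\
  x^*\text{ solves }(\calP_f^\epsilon)\text{ for }b=Ax_0+n\big\}.
\end{align*}
Here the noise may depend on $A$. Let $A$ be Gaussian, let $2\le m\le d/2$, and
let $\calE$ be the event of exact recovery. Assuming only $\Prb(\calE)>0$, we
will prove
\begin{align}\label{eq:intro}
  \Prb(\kappa>\tau\mid\calE)\le C\Big(1+\frac{\gamma^2}{d}\Big)\frac{m}{\tau^2}
  \qquad\text{for all }\tau>0 .
\end{align}
The number $\gamma$ is at most the distortion between $f$ and the Euclidean
norm. For the $\ell_p$-norms, the group norm and the nuclear norm, the bracket
is at most $2$.

An exactly recovered signal is thus typically recovered with
$\kappa=O(\sqrt m)$, which is the price of inverting a square Gaussian matrix.
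This holds far below the phase transition, down to the least $m$ for which
$\Prb(\calE)>0$: for $s$-sparse vectors that is $m=s$, and for
$n_1\times n_2$-matrices of rank $r$ it is $m=r(n_1+n_2-r)$. We will also show
that the dependence of \eqref{eq:intro} on $m$, $d$, $\gamma$ and $\tau$ is
optimal.

\subsection*{Related Work and What Is New}

Qualitative versions of the implication from exact to robust recovery are known.
Besides \cite{Flinth}, we mention \cite{GHS} for the $\ell_1$-norm, and
\cite{LJG}, where the two properties are shown to differ by a null set of
kernels for a class of sparsity measures. Nghia, Pham and Vo \cite{NPV}
characterize recovery at a linear rate for general convex functions. The cone in
Definition \ref{def:crossing} and the monotonicity argument in Proposition
\ref{prop:det} appear in their Proposition 3.5.

Quantitative results for general norms go through the descent cone. Above the
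phase transition, Gordon's inequality bounds its restricted singular value from
below with high probability \cite{CRPW}. Well inside that regime this gives a
smaller typical constant than \eqref{eq:intro}, for all noise levels. The bound
becomes void at the transition, beyond which the asymptotic noise sensitivity of
$\ell_1$-methods is unbounded \cite{DMM}.

The closest result is due to Amelunxen and B\"urgisser \cite[Theorem 1.2]{AB}.
For regular cones it gives
\begin{align*}
  \Prb(0<\sin\theta<t)\le 6\sqrt{m(d-m)}\;t \qquad\text{for } t<d^{-3/2}.
\end{align*}
To condition on $\calE$, one would have to divide by $\Prb(\calE)$, which can be
arbitrarily small. A conditional distribution is known for a condition number of
linear programming \cite{BCL}, but we know of no earlier conditional bound for
general norms.

The estimate \eqref{eq:intro} does not involve $\Prb(\calE)$, holds for all
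$\tau$, and decays quadratically instead of linearly, so that $\kappa$ has a
finite mean. Proposition \ref{prop:asc} shows that no analysis of $\theta$ could
give the first or the last of these properties.

Two ideas in the proof come from elsewhere. Detecting a worst-case direction
with a random vector is a device we take from Sankar, Spielman and Teng
\cite{SST}. The exponent $2$ reflects the cosine law for random lines hitting a
convex body \cite{Santalo}; a quadratic bound on an angle of incidence, for one
fixed direction, is also used in \cite{ST}. Our task is to control the worst
point of a high-dimensional section, under conditioning.

\subsection*{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\Pi_V$
for the orthogonal projection onto $V$, and $\sigma_{\min}$ for the smallest
non-zero singular value. Gaussian vectors and matrices have independent standard
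normal entries. The letters $c$ and $C$ denote positive absolute constants.
Throughout, $f$ is a norm on $\R^d$, $x_0\neq0$, the matrix $A\in\R^{m,d}$ has
rank $m$, and
\begin{align*}
  \ell=d-m,\qquad V=\ran A^*,\qquad Q=\partial f(x_0),\qquad
  s_Q(h)=\max_{q\in Q}\sprod{q,h}.
\end{align*}
The subdifferential $Q$ is compact and convex, and $\sprod{q,x_0}=f(x_0)$ for
all $q\in Q$. Hence $0\notin\aff Q$. Let $\rho w$, with $\rho>0$ and
$\norm w=1$, be the point of $\aff Q$ closest to the origin. Then
$\sprod{q,w}=\rho$ on $Q$. We put
\begin{align*}
  R=\max_{q\in Q}\norm q,\qquad \gamma=R/\rho .
\end{align*}
If $\alpha\norm x\le f(x)\le\beta\norm x$ for all $x$, then $R\le\beta$ and
$\rho\ge f(x_0)/\norm{x_0}\ge\alpha$. So $\gamma\le\beta/\alpha$.

\section{A Geometrical Measure of Robustness}

The bound \eqref{eq:asc} applies to every feasible point whose norm is at most
$f(x_0)$. A minimizer has an additional property: it has a subgradient in $V$.
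For $x_0$ itself, these subgradients form the set $Q\cap V$ of \emph{dual
certificates}.

\begin{defi}\label{def:crossing}
Suppose that $Q\cap V\ne\emptyset$, and let
\begin{align*}
  \calN=\set{h\in\R^d : \text{there is } p\in Q\cap V \text{ with }
  \sprod{h,q-p}\le0\text{ for all }q\in Q}.
\end{align*}
The \emph{crossing angle} $\vartheta\in[0,\pi/2]$ is defined by
\begin{align*}
  \sin\vartheta=\min\set{\norm{\Pi_Vh} : h\in\calN,\ \norm h=1}.
\end{align*}
\end{defi}

The cone $\calN$ is closed and contains $w$, so the minimum exists. In words,
$\vartheta$ is the smallest angle between $V$ and a hyperplane which supports
$Q$ at a certificate.

\begin{example}
Let $f=\norm{\cdot}_1$ and let $x_0$ have support $S$ of size $s$. Then $Q$ is a
face of the cube $[-1,1]^d$ of dimension $d-s$, and $\gamma=\sqrt{d/s}$. A
vector $h$ lies in $\calN$ if and only if some certificate agrees with $\sgn h$
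at all indices outside $S$ where $h$ does not vanish.
\end{example}

For small perturbations, $\vartheta$ can take the place of $\theta$, both for
robustness and for stability.

\begin{prop}\label{prop:det}
Suppose that
\begin{align}\label{eq:strict}
  s_Q(k)>0\qquad\text{for all }k\in\ker A\setminus\set0 .
\end{align}
Then $x_0$ is exactly recovered and $\vartheta>0$. Let
$\norm{\check x-x_0}\le\delta$ and $\norm{b-A\check x}\le\epsilon$, let $x^*$
solve $(\calP_f^\epsilon)$, and put
\begin{align*}
  \omega=\frac1{\sin\vartheta}\Big(\frac{2\epsilon}{\sigma_{\min}(A)}+\delta\Big).
\end{align*}
\begin{enumerate}[(i)]
\item For every $\eta>0$ there is an $\epsilon_0=\epsilon_0(\eta,A,f,x_0)>0$
such that $\norm{x^*-x_0}\le(1+\eta)\omega$ whenever
$\epsilon+\delta\le\epsilon_0$. In particular,
\begin{align}\label{eq:kappa}
  \kappa\le\frac{2}{\sigma_{\min}(A)\sin\vartheta}.
\end{align}
\item If $f(x_0+h)=f(x_0)+s_Q(h)$ for all $\norm h<r_0$, then
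$\norm{x^*-x_0}\le\omega$ whenever $\omega<r_0$.
\end{enumerate}
\end{prop}

A radius $r_0$ as in (ii) exists whenever the unit ball of $f$ is a polytope.
For the $\ell_1$-norm, it is the smallest modulus of a non-zero entry of $x_0$.

\begin{proof}
Exact recovery follows from $f(x_0+k)\ge f(x_0)+s_Q(k)$, and it implies
$Q\cap V\ne\emptyset$. If $h\in\calN\cap\ker A$, then $s_Q(h)=\sprod{h,p}=0$ for
some certificate $p$, so $h=0$. Hence $\vartheta>0$. Note also that every
feasible point $x$ of $(\calP_f^\epsilon)$ satisfies
\begin{align}\label{eq:feas}
  \norm{\Pi_V(x-x_0)}\le\frac{\norm{A(x-\check x)}}{\sigma_{\min}(A)}+\delta
  \le\omega\sin\vartheta .
\end{align}

(i) Otherwise there are instances with $\epsilon_j+\delta_j\to0$ and
$\norm{x_j^*-x_0}>(1+\eta)\omega_j$. Since
$f(x_j^*)\le f(\check x_j)\to f(x_0)$ and $Ax^*_j\to Ax_0$, exact recovery gives
$x_j^*\to x_0$. The point $x_j^*$ minimizes $f$ on $x_j^*+\ker A$, so there is a
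$p_j\in\partial f(x_j^*)\cap V$. Along a subsequence, $p_j\to p\in Q\cap V$ and
$h_j=(x_j^*-x_0)/\norm{x_j^*-x_0}\to h$. Monotonicity of $\partial f$ yields
$\sprod{h_j,q-p_j}\le0$ for all $q\in Q$, so $h\in\calN$. But \eqref{eq:feas}
gives $\norm{\Pi_Vh}\le\sin\vartheta/(1+\eta)$, a contradiction.

(ii) The function $F(x)=f(x_0)+s_Q(x-x_0)$ is a minorant of $f$. By
\eqref{eq:strict} it attains its minimum on the feasible set. Every minimizer
$\hat x$ has a subgradient of $F$ in $V$, which means $\hat x-x_0\in\calN$. By
\eqref{eq:feas}, $\norm{\hat x-x_0}\le\omega<r_0$. Therefore
$F(x^*)\le f(x^*)\le f(\hat x)=F(\hat x)$. So $x^*$ is itself a minimizer of
$F$, and it obeys the same bound.
\end{proof}

\section{How Large Is the Crossing Angle?}

From now on $A$ is Gaussian. The event $\calE$ and the angles $\theta$ and
$\vartheta$ depend only on the uniformly distributed subspace $V$. When studying
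them, we may therefore write
\begin{align*}
  V=\ker G,\qquad \ker A=\ran G^*,\qquad G\in\R^{\ell,d}\text{ Gaussian}.
\end{align*}
We put $\xi=Gw$. This Gaussian vector is independent of the restriction of $G$
to $w^\perp$.

\begin{lem}\label{lem:event}
Up to null sets, $\calE$ coincides with each of the events $\set{0\in GQ}$ and
$\set{0\in\inter GQ}$, and with the event that \eqref{eq:strict} holds.
Moreover, $\Prb(\calE)>0$ if and only if $\dim Q\ge\ell$.
\end{lem}

\begin{proof}
The support function of $GQ$ is $u\mapsto s_Q(G^*u)$. Hence $0\in\inter GQ$ is
equivalent to \eqref{eq:strict}. This implies $\calE$, which in turn implies
$0\in GQ$. Now $GQ=\rho\xi+G(Q-\rho w)$, and the convex set $G(Q-\rho w)$ is
independent of $\xi$. Its boundary is a Lebesgue null set, so almost surely $0$
is not a boundary point of $GQ$. Finally, $\xi$ has a positive density, and
$G(Q-\rho w)$ almost surely has dimension $\min(\ell,\dim Q)$.
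\end{proof}

\subsection{Exact Recovery Implies a Definite Amount of Robustness.}

We can now state the main result.

\begin{theo}\label{theo:main}
Let $f$ be any norm on $\R^d$, let $2\le m\le d-2$, and suppose that
$\Prb(\calE)>0$. Then
\begin{align*}
  \Prb(\sin\vartheta<t\mid\calE)\le C\,m\,(d+\gamma^2)\,t^2
  \qquad\text{for all }t>0 .
\end{align*}
\end{theo}

We will deduce it from a statement about convex sets in $\R^3$ and the line
$\Lambda=\set{(1,0,z):z\in\R}$, which is tangent to the unit sphere.

\begin{defi}
A compact convex set $K\subseteq\R^3$ is \emph{hit} if it meets $\Lambda$. Its
\emph{cap} is then $K^+=\set{y\in K: y_1=1,\ y_2\ge0}$. The \emph{height} and
the \emph{breadth} of the cap are
\begin{align*}
  T=\max_{y\in K^+}y_2,\qquad \Delta=\max_{y,y'\in K^+}\abs{y_3-y_3'} .
\end{align*}
For $r>0$, we call $K$ \emph{$r$-grazed} if it is hit and $T<r\Delta$.
\end{defi}

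\begin{lem}\label{lem:graze}
Let $M\ge1$. Let $K$ be a random compact convex subset, possibly empty, of
$\set{y\in\R^3:\norm y\le M}$ whose law is invariant under rotations. Then for
all $r>0$,
\begin{align*}
  \Prb(K\text{ is $r$-grazed})\le10^4\,r^2M^2\;\Prb(K\text{ is hit}).
\end{align*}
\end{lem}

The factor $\Prb(K\text{ is hit})$ is what allows us to condition on a rare
event. The lemma is proved in Appendix \ref{app:graze}.

\begin{proof}[Proof of Theorem \ref{theo:main}]
We may assume $t^2\le1/2$. Write $G=W^{1/2}O$ with $W=GG^*$. The matrix $O$ has
orthonormal rows, determines $V$, and is independent of the Wishart matrix $W$.
We will use that $\Erw W=dI$, and that for each fixed $v\ne0$ the quotient
$\norm v^2/\sprod{v,W^{-1}v}$ has the $\chi^2$-distribution with $d-\ell+1=m+1$
degrees of freedom \cite[Theorem 3.2.12]{Muirhead}.

\medskip\noindent
\emph{Step 1: A rotation invariant set in $\R^3$.}
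Let $\xi'\in\R^\ell$ be Gaussian and independent of $G$, and put
\begin{align*}
  \zeta=\frac{\xi+\xi'}{\sqrt2},\qquad \tilde\xi=\frac{\xi-\xi'}{\sqrt2},\qquad
  L=\frac{\rho\norm\zeta}{\sqrt2},\qquad a_1=-\frac{\zeta}{\norm\zeta}.
\end{align*}
Given $G$ and $\xi'$, let $a_2$ be uniformly distributed on the unit sphere of
$\zeta^\perp$. This is possible because $\ell\ge2$. Let $g\in\R^d$ be Gaussian
and independent of everything else.

Let $\tilde G$ agree with $G$ on $w^\perp$ and satisfy $\tilde Gw=\tilde\xi$.
Then $\tilde G$ is Gaussian and independent of $(\zeta,a_2)$. For $q\in Q$, put
$\tilde q=q-\rho w+\rho w/\sqrt2$. Since $\xi=(\zeta+\tilde\xi)/\sqrt2$, we have
\begin{align}\label{eq:shift}
  Gq=\tilde G\tilde q-La_1,\qquad \norm{\tilde q}\le R .
\end{align}
Define
\begin{align*}
  Q'=\set{q\in Q:\tilde G\tilde q\in\spn(a_1,a_2)},\qquad
  \Gamma(q)=\frac1L\big(\sprod{\tilde G^*a_1,\tilde q},\
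  \sprod{\tilde G^*a_2,\tilde q},\ \sprod{g,\tilde q}\big).
\end{align*}
By \eqref{eq:shift}, for $q\in Q$ and $y_2\in\R$,
\begin{align}\label{eq:dictionary}
  Gq=Ly_2a_2\quad\Longleftrightarrow\quad
  q\in Q'\text{ and }\Gamma(q)\in\set{(1,y_2)}\times\R .
\end{align}
Finally, put
\begin{align*}
  M=1+\frac{6R}L,\qquad r=16\,t\sqrt m\,\norm\zeta,\qquad
  K=\set{y\in\Gamma(Q'):\norm y\le M}.
\end{align*}

Given $(\zeta,a_2)$, the set $Q'$ depends only on the component of $\tilde G$
orthogonal to $a_1$ and $a_2$. The vectors $\tilde G^*a_1$, $\tilde G^*a_2$ and
$g$ are Gaussian, and they are independent of each other and of that component.
Hence the law of $K$ given $\zeta$ is invariant under rotations. The numbers $r$
and $M$ are functions of $\zeta$, and if $K$ is hit, then $0\in GQ$ by
\eqref{eq:dictionary}. Lemma \ref{lem:graze}, applied conditionally on $\zeta$,
and Lemma \ref{lem:event} give
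\begin{align}\label{eq:upper}
  \Prb(K\text{ is $r$-grazed})\le10^4\,\Erw\big(r^2M^2\one_\calE\big).
\end{align}

\medskip\noindent
\emph{Step 2: A small crossing angle is visible in $K$.}
On the event $\calE\cap\set{\sin\vartheta<t}$, choose a certificate $p$ and a
unit normal $h$ at $p$ which attain the minimum in Definition
\ref{def:crossing}. We choose them as measurable functions of $V$. The vector
$k=h-\Pi_Vh$ satisfies $\norm k^2\ge1/2$ and has the form $k=G^*u$. As $Gp=0$,
\begin{align}\label{eq:flat}
  \sprod{u,Gq}=\sprod{h,q-p}-\sprod{\Pi_Vh,q-p}\le t\norm{q-p}
  \qquad\text{for all }q\in Q .
\end{align}
We now expose the remaining randomness in three stages.

\begin{enumerate}[(a)]
\item \emph{Given $O$, we have $\norm u\ge1/\sqrt{8m}$ with probability at least
$1/2$.}

Indeed, $u=W^{-1/2}Ok$ and $\norm{Ok}=\norm k$. So $\norm k^2/\norm u^2$ has
mean $m+1\le2m$, and Markov's inequality applies.

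\item \emph{Given $G$, we have $\sprod{u,a_2}\ge\norm u/(\sqrt8\,\norm\zeta)$
with probability at least $0.3$.}

We can write $\sprod{u,a_2}=\norm{\Pi_{\zeta^\perp}u}\,Z$, where $Z$ is
independent of $\zeta$ and is distributed as a coordinate of a uniform unit
vector in $\R^{\ell-1}$. Moreover,
$\norm{\Pi_{\zeta^\perp}u}\,\norm\zeta=\norm u\,\norm{\Pi_{u^\perp}\zeta}$. The
vector $\sqrt2\,\Pi_{u^\perp}\zeta$ is a translate of a Gaussian vector in the
$(\ell-1)$-dimensional space $u^\perp$, so its length is stochastically larger
than that of a centered one. Hence the probability that
$\sqrt2\,\norm{\Pi_{u^\perp}\zeta}\,Z\ge1/2$ is at least the probability that a
standard normal variable exceeds $1/2$, which is more than $0.3$.

\item Let $T$ be the largest number with $LTa_2\in GQ$. Choose $q^*\in Q$ with
$Gq^*=LTa_2$, as a measurable function of $(G,\xi',a_2)$. By Lemma
\ref{lem:event}, almost surely $T>0$, and so $q^*\ne p$. \emph{Given
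$(G,\xi',a_2)$, we have with probability at least $1/2$ that}
\begin{align*}
  \abs{\sprod{g,q^*-p}}>\tfrac12\norm{q^*-p},\qquad
  \abs{\sprod{g,\tilde p}}\le2R,\qquad \abs{\sprod{g,\tilde q^*}}\le2R .
\end{align*}
Indeed, the first event has probability above $0.61$, and each of the others
fails with probability below $0.05$.
\end{enumerate}

Suppose that the events in (a), (b) and (c) occur. Then
$\sprod{u,a_2}\ge1/(8\sqrt m\,\norm\zeta)$. Inserting $q^*$ into \eqref{eq:flat}
gives
\begin{align}\label{eq:thin}
  T\le 8t\sqrt m\,\norm\zeta\,\frac{\norm{q^*-p}}L
  <r\,\frac{\abs{\sprod{g,q^*-p}}}{L}\le\frac{4rR}{L}.
\end{align}
By \eqref{eq:dictionary}, the cap of $\Gamma(Q')$ has height $T$ and contains
the points
\begin{align*}
  \Gamma(p)=\big(1,\,0,\,\sprod{g,\tilde p}/L\big),\qquad
  \Gamma(q^*)=\big(1,\,T,\,\sprod{g,\tilde q^*}/L\big).
\end{align*}
If $r\le1$, both points have norm at most $1+6R/L=M$, so they lie in $K$. The
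cap of $K$ then has height $T$ and breadth at least $\abs{\sprod{g,q^*-p}}/L$.
By \eqref{eq:thin}, $K$ is $r$-grazed.

\medskip\noindent
\emph{Step 3: Conclusion.}
Step 2 and \eqref{eq:upper} show that
\begin{align*}
  \tfrac3{40}\,\Prb\big(\calE\cap\set{\sin\vartheta<t}\big)
  &\le\Prb(K\text{ is $r$-grazed})+\Prb\big(\calE\cap\set{r>1}\big)\\
  &\le(10^4+1)\,\Erw\big(r^2M^2\one_\calE\big).
\end{align*}
We have $rM=16t\sqrt m\,(\norm\zeta+6\sqrt2\,\gamma)$, and
\begin{align*}
  \Erw\big(\norm\zeta^2\mid O\big)=\tfrac12\big(d\norm{Ow}^2+\ell\big)\le d .
\end{align*}
Since $\calE$ is determined by $O$, it follows that
$\Erw(r^2M^2\one_\calE)\le512\,t^2m\,(d+72\gamma^2)\,\Prb(\calE)$. Dividing by
$\Prb(\calE)$ completes the proof.
\end{proof}

The bound announced in the introduction follows.

\begin{cor}\label{cor:kappa}
Let $2\le m\le d/2$ and $\Prb(\calE)>0$. Then for all $\tau>0$,
\begin{align*}
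  \Prb(\kappa>\tau\mid\calE)\le C\Big(1+\frac{\gamma^2}d\Big)\frac m{\tau^2},
  \qquad\text{and}\qquad
  \Erw(\kappa\mid\calE)\le C\sqrt m\,\Big(1+\frac\gamma{\sqrt d}\Big).
\end{align*}
\end{cor}

\begin{proof}
By Lemma \ref{lem:event}, inequality \eqref{eq:kappa} holds almost surely on
$\calE$. Since $\sigma_{\min}(A)$ is independent of $V$, Theorem \ref{theo:main}
gives
\begin{align*}
  \Prb(\kappa>\tau\mid\calE)\le
  C\,m\,(d+\gamma^2)\,\tau^{-2}\;\Erw\big(\sigma_{\min}(A)^{-2}\big).
\end{align*}
By \cite[Proposition A.3]{HMT}, the probability that
$\sigma_{\min}(A)^{-1}\ge se\sqrt d/(\ell+1)$ is at most $s^{-(\ell+1)}$, for
every $s>0$. As $\ell\ge d/2\ge2$, integration yields
$\Erw(\sigma_{\min}(A)^{-2})\le12e^2/d$. This proves the first claim. The second
follows by integrating over $\tau$.
\end{proof}

The corollary can also be read without any conditioning.

\begin{example}
Let $f=\norm\cdot_1$, $2\le m\le d/2$ and $1\le s\le m$. Let $N$ be the number
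of $s$-sparse sign vectors which are exactly recovered. This is a face number of
the projected cross-polytope, as studied in \cite{DT}. Let $N_\tau$ count those
among them for which $\kappa>\tau$. Summing Corollary \ref{cor:kappa} over all
sign vectors gives
\begin{align*}
  \Erw N_\tau\le\frac{Cm}{\tau^2}\,\Erw N .
\end{align*}
This holds even when only an exponentially small fraction of the sign vectors is
recovered.
\end{example}

\subsection{The Crossing Angle Compared to the $ASC$.}

Theorem \ref{theo:main} is false for the angle $\theta$, for two separate
reasons. The exponent is wrong for every norm, and the typical size of $\theta$
has no lower bound in terms of $m$, $d$ and $\gamma$.

\begin{prop}\label{prop:asc}
Let $1\le m<d$.
\begin{enumerate}[(i)]
\item If $\Prb(\calE)>0$, then
$\liminf_{t\downarrow0}t^{-1}\Prb(\sin\theta\le t\mid\calE)>0$. In particular,
$\Erw(1/\sin\theta\mid\calE)=\infty$.
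\item Let $f(x)=\norm x+\delta\norm x_1$ with $\delta>0$, and let $x_0$ be
$m$-sparse. Then $\Prb(\calE)>0$ and $\gamma\le1+\delta\sqrt d$, but
$\sin\theta\le2\delta\sqrt d$ everywhere on $\calE$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $k\in\ker A\setminus\set0$. On $\calE$ we have $s_Q(k)\ge0$. For every
$s>s_Q(k)/\rho$, the directional derivative $s_Q(k-sw)=s_Q(k)-s\rho$ is
negative, so $k-sw\in\calD$. Therefore
\begin{align}\label{eq:theta}
  \sin\theta\le\frac{s_Q(k)}{\rho\norm k}.
\end{align}

(i) Condition on the restriction of $G$ to $w^\perp$. This fixes the set
$\Omega=-G(Q-\rho w)/\rho$ and the number
$\sigma=\min_{\norm u=1}\norm{\Pi_{w^\perp}G^*u}$. Almost surely, $\Omega$ has
interior points and $\sigma>0$. Note that $GQ=\rho(\xi-\Omega)$.

Suppose that $\xi\in\inter\Omega$ has distance at most $\sigma t$ from the
boundary of $\Omega$. Then $\calE$ holds, and there is a unit vector $u$ with
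$s_Q(G^*u)\le\rho\sigma t$. By \eqref{eq:theta}, $\sin\theta\le t$. For small
$t$, the Gaussian measure of this inner shell of $\Omega$ is at least a positive
multiple of $t$. Fatou's lemma gives the claim.

(ii) Here $Q=x_0/\norm{x_0}+\delta\,\partial\norm{\cdot}_1(x_0)$. This set has
dimension at least $\ell$ and diameter at most $2\delta\sqrt d$. Moreover,
$\rho\ge1$ and $R\le1+\delta\sqrt d$. For a certificate $p$ we get
$s_Q(k)=\max_{q\in Q}\sprod{k,q-p}\le2\delta\sqrt d\,\norm k$, and
\eqref{eq:theta} applies.
\end{proof}

Combining (i) with Theorem \ref{theo:main}, we see that
$\Prb(\sin\vartheta<t\mid\calE)/\Prb(\sin\theta\le t\mid\calE)$ tends to $0$
with $t$. Thus, even for the $\ell_1$-norm, most kernels which nearly violate
the $ASC$ amplify small noise far less than \eqref{eq:asc} suggests.

\subsection{Can the Bound Be Improved?}

Finally, we show that Corollary \ref{cor:kappa} is optimal. The extremal cases
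are polytope norms with the least possible number of measurements.

\begin{prop}\label{prop:lower}
Let $2\le m<d$, let the unit ball of $f$ be a polytope, and let $\dim Q=\ell$.
Put $\gamma_0=\min_{q\in Q}\norm q/\rho$. Then for all $\tau>0$,
\begin{align*}
  \Prb(\kappa>\tau\mid\calE)\ge
  c\min\Big\{1,\ \Big(1+\frac{\gamma_0^2}d\Big)\frac m{\tau^2}\Big\}.
\end{align*}
\end{prop}

\begin{proof}
Put $E_0=(\spn Q)^\perp$ and $E=\R w\oplus E_0$. Then $\dim E=m$, and the
restriction $A_E$ of $A$ to $E$ is almost surely invertible. We first show that
\begin{align}\label{eq:square}
  \kappa\ge\norm{A_E^{-1}}\qquad\text{on }\calE .
\end{align}
Let $p=A^*y$ be a certificate and $\hat y=y/\norm y$. For $h\in E$, the function
$\sprod{\cdot,h}$ is constant on $Q$. Since the unit ball is a polytope, this
gives $f(x_0+h)=\sprod{p,x_0+h}$ for all small $h\in E$. Such a point $x_0+h$
solves $(\calP_f^\epsilon)$ for $b=A(x_0+h)+\epsilon\hat y$, because every
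feasible $x$ satisfies
\begin{align*}
  f(x)\ge\sprod{y,Ax}\ge\sprod{y,b}-\epsilon\norm y=\sprod{p,x_0+h}.
\end{align*}
So for a unit vector $v$ and small $\epsilon$, the noise vectors
$\pm\epsilon v$ produce the errors $\epsilon A_E^{-1}(\pm v-\hat y)$. One of
these has norm at least $\epsilon\norm{A_E^{-1}v}$, which proves
\eqref{eq:square}.

Let $B$ be the restriction of $A$ to $E_0$, an $m\times(m-1)$ Gaussian matrix.
Let $e_0$ be a unit normal to $\ran B$, and let $e_1$ be a left singular vector
for $\sigma_{\min}(B)$, both chosen as functions of $B$. Then $g=A^*e_0$ is a
Gaussian vector in $\spn Q$, the number $Z=\sprod{e_1,Aw}$ is standard normal,
and $B$, $Z$, $\norm g$ and $g/\norm g$ are independent.

Since $V\cap\spn Q=\R g$, the event $\calE$ says, up to a null set, that $\R g$
meets $Q$. It therefore depends only on $g/\norm g$, and it implies
$\abs{\sprod{g,w}}\le\norm g/\gamma_0$. With the pseudoinverse $B^+$, put
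$h=w-B^+Aw\in E$. Then $Ah=\sprod{g,w}e_0$ and
$\norm h\ge\abs Z/\sigma_{\min}(B)$. By \eqref{eq:square},
\begin{align*}
  \kappa\ge\frac1{\sigma_{\min}(B)}
  \max\Big\{1,\ \frac{\gamma_0\abs Z}{\norm g}\Big\}\qquad\text{on }\calE .
\end{align*}
With probability at least $0.15$, independently of $B$ and $\calE$, we have
$\abs Z\ge1$ and $\norm g^2\le2d$.

The $m-1$ eigenvalues of $B^*B$ have a joint density proportional to
$e^{-\sum_i\lambda_i/2}\prod_{i<j}\abs{\lambda_i-\lambda_j}$ on the positive
orthant \cite[Section 3.2]{Muirhead}. Shifting all of them by $s$ shows that
$\Prb(\sigma_{\min}(B)^2\ge s)=e^{-(m-1)s/2}$. The claim follows on taking
$s=\tau^{-2}\max\set{1,\gamma_0^2/(2d)}$.
\end{proof}

For $f=\norm\cdot_1$ and a signal with exactly $m\le d/2$ non-zero entries,
Corollary \ref{cor:kappa} and Proposition \ref{prop:lower} show that
$\Prb(\kappa>\tau\mid\calE)$ is of exact order $\min\set{1,m/\tau^2}$.

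The term $\gamma^2/d$ is needed as well. Every $\ell$-dimensional polytope $Q$
with $0\notin\aff Q$ is the subdifferential of a polytope norm at $x_0=w$: take
as dual unit ball the symmetric convex hull of $Q$ and a basis of
$(\spn Q)^\perp$. Choosing $Q$ of small diameter, we can realize any $\gamma>1$
with $\gamma_0\ge\gamma/2$.

\appendix
\section{Proof of Lemma \ref{lem:graze}}\label{app:graze}

We will rotate $K$ and follow the endpoints of the chord $K\cap\Lambda$. If $K$
is grazed, they must move fast under one of two rotations. The following
calculation shows that they rarely do.

\begin{lem}\label{lem:speed}
Let $\nu$ be uniformly distributed on the unit sphere of $\R^3$, let
$\beta\in\R$, and put $z=(\beta-\nu_1)/\nu_3$. Then for all $a>0$,
\begin{align*}
  \Erw\Big(\Big|\frac{\nu_2}{\nu_3}\Big|\,
  \one_{\set{\abs{\nu_2/\nu_3}>a}}\ \Big|\ z\Big)\le\frac{1+z^2}a,
  \qquad
  \Erw\Big(\Big|1-z\frac{\nu_1}{\nu_3}\Big|\ \Big|\ z\Big)\le1+z^2 .
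\end{align*}
\end{lem}

\begin{proof}
Put $s=\sqrt{1+z^2}$. Given $z$, the vector $\nu$ lies on the circle
$\nu_1+z\nu_3=\beta$, whose radius $\mu=\sqrt{1-\beta^2/s^2}$ is almost surely
positive. As a function on $\R^3$, $z$ has the gradient $-(1,0,z)/\nu_3$. Its
component tangent to the sphere has length $s\mu/\abs{\nu_3}$. By the coarea
formula, the conditional density of $\nu$ with respect to arc length is
proportional to $\abs{\nu_3}$. Parametrize the circle by
\begin{align*}
  \nu=\frac\beta{s^2}(1,0,z)+\frac{\mu\cos\psi}s(-z,0,1)+\mu\sin\psi\,(0,1,0),
  \qquad\psi\in[0,2\pi).
\end{align*}
With $\alpha=\beta z/(\mu s)$, we have $\nu_3=\mu(\alpha+\cos\psi)/s$ and
\begin{align*}
  \frac{\nu_2}{\nu_3}=\frac{s\sin\psi}{\alpha+\cos\psi},\qquad
  1-z\frac{\nu_1}{\nu_3}=\frac{s^2\cos\psi}{\alpha+\cos\psi}.
\end{align*}
The integral $\int_0^{2\pi}\abs{\alpha+\cos\psi}\,d\psi$ is convex and even in
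$\alpha$, so it is at least $4$. The density of $\psi$ is therefore at most
$\abs{\alpha+\cos\psi}/4$. Hence the first expectation is at most
\begin{align*}
  \frac s4\int_0^{2\pi}\abs{\sin\psi}\,
  \one_{\set{\abs{\alpha+\cos\psi}<s/a}}\,d\psi\le\frac{s^2}a ,
\end{align*}
and the second is at most $\frac{s^2}4\int_0^{2\pi}\abs{\cos\psi}\,d\psi=s^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graze}]
\emph{Reductions.} By invariance, it suffices to treat $K=UK_0$, where $K_0$ is
fixed and non-empty and $U$ is a uniformly distributed rotation. We may also
assume that $K_0$ is a polytope with interior points. Indeed, let such polytopes
$K_j$ decrease to $K_0$. They lie in balls of radii $M_j\to M$, and
$\Prb(UK_j\text{ is hit})\to\Prb(UK_0\text{ is hit})$. If $UK_0$ is $r$-grazed,
then so is $UK_j$ for all large $j$, since the heights converge and the breadths
are no smaller. Fatou's lemma then gives the general case.

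The claim is trivial for $rM>1/100$, so let $rM\le1/100$. We write
$P=\Prb(K\text{ is hit})$.

\medskip\noindent
\emph{Two rotations.} Let $X_\varphi$ and $Y_\varphi$ be the one-parameter
groups of rotations about the third and the second coordinate axis, oriented so
that
\begin{align*}
  (1,0,z)\in X_\varphi K&\iff(\cos\varphi,\ \sin\varphi,\ z)\in K,\\
  (1,0,z)\in Y_\varphi K&\iff
  (\cos\varphi+z\sin\varphi,\ 0,\ -\sin\varphi+z\cos\varphi)\in K .
\end{align*}
Consider a facet of $K$ with outer unit normal $\nu$ and inequality
$\sprod{\nu,y}\le\beta$. If $\nu_3\ne0$, its plane meets $\Lambda$ at
$z=(\beta-\nu_1)/\nu_3$. At $\varphi=0$, this point moves with velocity
$-\nu_2/\nu_3$ under $X_\varphi$, and with velocity $1-z\nu_1/\nu_3$ under
$Y_\varphi$. We put
\begin{align*}
  S_X(K)=\sum\Big|\frac{\nu_2}{\nu_3}\Big|,\qquad
  S_Y(K)=\sum\Big|1-z\frac{\nu_1}{\nu_3}\Big|,
\end{align*}
where the sums run over the facets which meet $\Lambda$ and have $\nu_3\neq0$.
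Almost surely, $\Lambda$ meets no edge and is parallel to no facet. Each sum
then has two terms if $K$ is hit, and none otherwise.

Fix a facet of $K_0$. The normal $\nu$ of its image in $K$ is uniformly
distributed, and $\beta$ is constant. Given $\nu$, the facet is rotated
uniformly about the axis $\R\nu$. The point $(1,0,z)$ lies in its plane, at
distance $\sqrt{1+z^2-\beta^2}$ from that axis. So the probability, given $\nu$,
that the facet meets $\Lambda$ is a function of $z$ alone, and it vanishes when
$1+z^2>M^2$. We may therefore apply Lemma \ref{lem:speed} to each facet and sum.
The expected number of facets meeting $\Lambda$ is $2P$. Using
$(s_1+s_2)\one_{\set{s_1+s_2>a}}\le2\sum_is_i\one_{\set{s_i>a/2}}$ for
$s_1,s_2\ge0$, we obtain
\begin{align}\label{eq:moments}
  \Erw\big(S_X\one_{\set{S_X>a}}\big)\le\frac{8M^2P}a,\qquad
  \Erw S_Y\le2M^2P .
\end{align}

Define the maximal function
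\begin{align*}
  S_X^*(K)=\sup_{\varphi\ne0}\frac1\varphi\int_0^\varphi S_X(X_\psi K)\,d\psi ,
\end{align*}
and define $S_Y^*$ in the same way from $S_Y$ and $Y_\psi$. Both flows preserve
the law of $U$. For a measure preserving flow and an integrable function
$S\ge0$, the maximal ergodic theorem \cite{Wiener} gives
$\Prb(S^*>a)\le2\,\Erw S/a$, where the factor $2$ accounts for the two
directions of time. We apply this to $S_Y$ and to $S_X\one_{\set{S_X>a}}$. Since
$S_X\le a+S_X\one_{\set{S_X>a}}$, the bounds \eqref{eq:moments} yield
\begin{align}\label{eq:tails}
\begin{gathered}
  \Prb(S_X>a)\le\frac{8M^2P}{a^2},\qquad
  \Prb(S_X^*>2a)\le\frac{16M^2P}{a^2},\\
  \Prb(S_Y^*>a)\le\frac{4M^2P}a .
\end{gathered}
\end{align}

\medskip\noindent
\emph{The chord does not jump.} For an interval $I\subseteq\R$, let
$\lambda_I(K)$ be the length of $\set{z\in I:(1,0,z)\in K}$. We claim that
almost surely, for all $I$ and all $\varphi\neq0$,
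\begin{align}\label{eq:lip}
\begin{aligned}
  \abs{\lambda_I(X_\varphi K)-\lambda_I(K)}&\le\abs\varphi\,S_X^*(K),\\
  \abs{\lambda_I(Y_\varphi K)-\lambda_I(K)}&\le\abs\varphi\,S_Y^*(K).
\end{aligned}
\end{align}
Along either flow, each facet inequality restricts to $\Lambda$ as
$c_1(\varphi)z\le c_0(\varphi)$, with trigonometric polynomials $c_0$ and $c_1$.
A common zero of these would force $\nu_3=0$ for the first flow, and
$\nu_1^2+\nu_3^2=\beta^2$ for the second. Both are null events. Outside them,
$\lambda_I$ is continuous along the flow, by dominated convergence. It is also
semialgebraic in $(\cos\varphi,\sin\varphi)$, hence piecewise smooth and
monotone, and so absolutely continuous. Apart from finitely many $\varphi$ in
each period, either $\lambda_I$ vanishes near $\varphi$, or each endpoint of the
chord stays on a fixed facet with $c_1\ne0$ near $\varphi$. The modulus of the
derivative is thus at most $S_X(X_\varphi K)$ or $S_Y(Y_\varphi K)$,
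respectively. This proves \eqref{eq:lip}.

\medskip\noindent
\emph{Three ways of being grazed.} Let $K$ be $r$-grazed and lie outside the
null events above. Then $\Lambda$ meets the interior of $K$, and
$0<T<r\Delta\le2rM\le1/50$. Let the chord be given by $z\in[z^-,z^+]$, and put
$\lambda=z^+-z^-$.

\smallskip
\emph{Case 1: $\lambda\le\Delta/2$.} Some point $y$ of the cap satisfies
$y_3\ge z^++\Delta/4$ or $y_3\le z^--\Delta/4$. The facet through the
corresponding endpoint has $\pm\nu_3>0$ and
$\nu_2y_2+\nu_3(y_3-z^\pm)\le0$. Hence $\abs{\nu_3}\Delta/4\le\abs{\nu_2}T$, and
so $S_X>1/(4r)$.

\smallskip
In the remaining cases, $\lambda>\Delta/2>T/(2r)$. The projection of $K$ to the
first two coordinates has $(1,0)$ as an interior point and $(1,T)$ as a boundary
point. A supporting line at $(1,T)$ provides an $H\in\R$ with
\begin{align}\label{eq:support}
  y_2+H(y_1-1)\le T\qquad\text{for all }y\in K .
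\end{align}

\smallskip
\emph{Case 2: $\lambda>\Delta/2$ and $H\le1/(4T)$.} For $\varphi=2T$ we have
\begin{align*}
  \sin\varphi+H(\cos\varphi-1)\ge\varphi-\frac{\varphi^3}6-\frac{\varphi^2}{8T}
  =\frac32T-\frac43T^3>T .
\end{align*}
By \eqref{eq:support}, $X_\varphi K$ is not hit. Now \eqref{eq:lip} with $I=\R$
gives $S_X^*\ge\lambda/(2T)>1/(4r)$.

\smallskip
\emph{Case 3: $\lambda>\Delta/2$ and $H>1/(4T)$.} By \eqref{eq:support}, all
$y\in K$ with $y_2=0$ satisfy $y_1\le1+4T^2$. For one of the half-lines
$I=\pm[\lambda/4,\infty)$ we have $\lambda_I(K)\ge\lambda/4$. With the same
sign, put $\varphi=\pm32T^2/\lambda$. Then $\abs\varphi<64rT<T$, and for all
$z\in I$,
\begin{align*}
  \cos\varphi+z\sin\varphi\ge1-\frac{T^2}2+\frac\lambda4\cdot\frac34\abs\varphi
  =1+\frac{11}2T^2>1+4T^2 .
\end{align*}
Thus $\lambda_I(Y_\varphi K)=0$, and \eqref{eq:lip} gives
$S_Y^*\ge\lambda^2/(128T^2)>1/(512r^2)$.

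\medskip
By \eqref{eq:tails}, the three cases have total probability at most
$(128+1024+2048)\,r^2M^2P$, which is at most $10^4r^2M^2P$.
\end{proof}

\end{document}
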